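# Polyak's Radius Beyond Euclidean Geometry: Divergence of the Linearized Broximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearizing the objective in the Broximal Point Method (BPM) gives normalized gradient descent, sign descent or the momentum-free Muon update, depending on the norm. For Euclidean balls, a simple upper bound on the radius, satisfied by Polyak's rule, makes every step move toward the solution. Gruntkowska and Richtárik (2025) raise the possibility of a non-Euclidean analogue. We show that in dimension at least three no non-Euclidean norm has one. For every such norm and every factor $\gamma\in(0,1]$ multiplying Polyak's radius, some strongly convex quadratic with condition number $O(1/\gamma)$ has a run that diverges geometrically. The implied constant depends only on the norm. For a suitable smooth, strongly convex, non-quadratic objective, divergence occurs from a random starting point with probability arbitrarily close to one, however ties are broken. We also find the exact threshold over all norms. At condition number $\kappa$, every run converges if $\gamma\kappa<4$. If $\gamma\kappa>4$, some norm on $\mathbb R^3$ and some quadratic give a divergent run.

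## 1 Introduction

Several optimizers now used in deep learning, including Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025), minimize a linear model of the loss over a non-Euclidean ball. Gruntkowska and Richtárik (2025) view them as approximations of an idealized algorithm, Non-Euclidean BPM, which minimizes the loss itself over the ball. The idealized method never increases the loss, whatever the radius. Its linearization needs a rule for choosing the radius.

In Euclidean geometry there is a very good rule. Polyak's radius, the function gap divided by the gradient norm, decreases the distance to the solution at every step. It uses neither a smoothness constant nor a strong convexity constant. Gruntkowska and Richtárik (2025, Remark 2) recall this guarantee and, at the end of their Section 3.2.2, consider what a non-Euclidean version would imply. Richtárik and Qian (2026) have since shown that a single step can increase the distance in the $\ell_\infty$ and $\ell_{3/2}$ norms. They point out that their examples leave room for a different Lyapunov function. This leaves the following question:

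> *For which norms does Polyak's radius, or some fixed fraction of it, guarantee convergence?*

We show that in dimension at least three, only norms induced by an inner product do, even on smooth and strongly convex objectives. In every other norm, the fraction has to shrink in inverse proportion to the condition number.

### 1.1 Outline

Section 2 fixes the setting and recalls the positive results. Section 3 gives a small example and then states our theorems. Section 4 discusses related work, and Section 5 concludes. The proofs of the theorems are in the appendix.

## 2 Setting and Background

Let $\mathcal S$ be a finite-dimensional real space with inner product $\langle\cdot,\cdot\rangle$ and induced norm $\|\cdot\|_2$. Let $\|\cdot\|$ be another norm on $\mathcal S$, with dual norm $\|\cdot\|_\star$. We call $\|\cdot\|$ *Euclidean* if it is induced by some inner product. Put
$$J(g):=\operatorname*{arg\,max}_{\|v\|\le1}\langle g,v\rangle ,$$
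which is the linear minimization oracle with its sign reversed. A vector $g$ is *regular* if $J(g)$ is a single point.

A differentiable function $f$ is *smooth and strongly convex* if, for some $0<\mu\le L$ and all $x,y$,
$$\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$
Its *condition number* $\kappa(f)$ is the least possible ratio $L/\mu$. We write $x_\star$ for the minimizer and $f_\star=f(x_\star)$.

### 2.1 From Broximal Steps to Polyak's Radius

Minimizing the linearization of $f$ over the ball of radius $t_k$ around $x_k$ gives
$$x_{k+1}\in x_k-t_kJ(\nabla f(x_k)). \tag{1}$$
A *run* is any sequence satisfying (1), held fixed if it reaches $x_\star$. It is *tie-free* if all its gradients are regular, so that the oracle never has a choice.

For a Euclidean norm and convex $f$, Gruntkowska et al. (2025, Theorem F.4) show that
$$0<t_k\le\frac{\langle\nabla f(x_k),x_k-x_\star\rangle}{\|\nabla f(x_k)\|_\star}
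\quad\Longrightarrow\quad
\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-t_k^2. \tag{2}$$
By convexity, the hypothesis of (2) holds for the *damped Polyak radius*
$$t_k=\gamma\,\frac{f(x_k)-f_\star}{\|\nabla f(x_k)\|_\star},\qquad\gamma\in(0,1]. \tag{$\mathrm P_\gamma$}$$
The choice $\gamma=1$ is the rule of Polyak (1969). The following estimates are standard.

**Proposition 1.** *Let $f$ be smooth and strongly convex with $\kappa=\kappa(f)$, and consider a run of $(\mathrm P_\gamma)$.*

1. *If the norm is Euclidean, then $\|x_{k+1}-x_\star\|^2\le\big(1-\frac{\gamma^2}{4\kappa}\big)\|x_k-x_\star\|^2$.*
2. *In every norm, $f(x_{k+1})-f_\star\le\big(1-\gamma+\frac{\gamma^2\kappa}4\big)(f(x_k)-f_\star)$.*

*Proof.* Write $\Delta=f(x_k)-f_\star$ and $g=\nabla f(x_k)$. Then $2\mu\Delta\le\|g\|_\star^2\le2L\Delta$. Hence $t_k^2\ge\gamma^2\Delta/(2L)\ge\gamma^2\|x_k-x_\star\|^2/(4\kappa)$, and (2) gives the first claim. For the second, substitute $t_k^2\le\gamma^2\Delta/(2\mu)$ into $f(x_{k+1})\le f(x_k)-t_k\|g\|_\star+Lt_k^2/2$. ∎

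The first estimate gives convergence for every $\kappa$. The second gives it only for $\kappa<4/\gamma$. We will see that this restriction cannot be removed.

## 3 Leaving Euclidean Geometry

### 3.1 A Small Example: Sign Descent

Take the $\ell_\infty$ norm on $\mathbb R^3$, so that (1) is sign descent. Let $\gamma=1$ and $f(x)=\frac12\langle\mathbf Ax,x\rangle$, where
$$\mathbf A=\begin{pmatrix}564&409&-275\\409&1272&-563\\-275&-563&278\end{pmatrix}.$$
The leading principal minors are $564$, $550127$ and $4616640$, so $\mathbf A$ is positive definite. The method proceeds as follows.

| $k$ | $x_k$ | $\nabla f(x_k)$ | $f(x_k)$ | $t_k$ |
|---|---|---|---|---|
| 0 | $(5,5,15)$ | $(740,-40,-20)$ | $1600$ | $2$ |
| 1 | $(3,7,17)$ | $(-120,560,-40)$ | $1440$ | $2$ |
| 2 | $(5,5,19)$ | $(-360,-2292,1092)$ | $3744$ | $1$ |

The next iterate is $x_3=(6,6,18)=\frac65x_0$. The iteration commutes with scaling, so $x_{3k}=(6/5)^kx_0$.

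### 3.2 Main Results

Our main theorem shows that the same behavior occurs in every non-Euclidean norm and for every amount of damping.

**Theorem 2.** *Assume that $\dim\mathcal S\ge3$ and that $\|\cdot\|$ is not Euclidean. There are constants $C,c>0$ and an integer $N$, depending only on the norm, with the following property. For every $\gamma\in(0,1]$, there are a positive definite quadratic $f(x)=\frac12\langle\mathbf Ax,x\rangle$, a number $r\ge1+c\gamma$ and a run of $(\mathrm P_\gamma)$ with $x_0\ne0$ such that*
$$\kappa(f)\le C/\gamma\qquad\text{and}\qquad x_{k+N}=r\,x_k\quad\text{for all }k\ge0 .$$
*The run can be taken tie-free if the norm is strictly convex, is the $\ell_1$ or $\ell_\infty$ norm, or is the spectral norm on $\mathbb R^{m\times n}$ with $\min\{m,n\}\ge3$.*

Thus, for each such norm, the infimum of the condition numbers at which divergence occurs lies between $4/\gamma$ and $C/\gamma$. For a Euclidean norm, divergence never occurs.

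Theorem 2 uses a specially chosen starting point, and for some norms it may use a particular tie-breaking. With a non-quadratic objective, neither is needed.

**Theorem 3.** *Assume that $\dim\mathcal S\ge3$ and that $\|\cdot\|$ is not Euclidean. Let $\gamma\in(0,1]$ and $\varepsilon>0$, and fix an absolutely continuous probability distribution on $\mathcal S$. There are a linear map $\mathbf B:\mathcal S\to\mathbb R^3$ and an integer $m\ge2$ such that the smooth and strongly convex function*
$$f(x)=\tfrac12\|\mathbf Bx\|_m^2+\tfrac1{2m}\|x\|_2^2$$
*has the following property. For all $x_0$ in a set of probability at least $1-\varepsilon$, every run of $(\mathrm P_\gamma)$ from $x_0$ satisfies $\|x_k\|\to\infty$ at a geometric rate.*

Here $\|\cdot\|_m$ is the $\ell_m$ norm. Since $f$ is homogeneous, the divergent starting points form a cone, so they come arbitrarily close to the minimizer.

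Next, the constant $4$ from Proposition 1 is the exact threshold over all norms.

**Theorem 4.** *Let $\gamma\in(0,1]$ and $\kappa\ge1$.*

1. *If $\gamma\kappa\le4$, then in every norm, every run of $(\mathrm P_\gamma)$ on a function with $\kappa(f)\le\kappa$ is bounded. If $\gamma\kappa<4$, every such run converges linearly.*
2. *If $\gamma\kappa>4$, there are a norm on $\mathbb R^3$, a quadratic with $\kappa(f)\le\kappa$ and a tie-free run of $(\mathrm P_\gamma)$ with $x_{k+3}=rx_k\ne0$ for some $r>1$.*

Finally, we return to the question of extending (2).

**Corollary 5.** *For $\dim\mathcal S\ge3$, the following are equivalent.*

1. *The norm $\|\cdot\|$ is Euclidean.*
2. *There is a norm $\|\cdot\|'$ such that, on every positive definite quadratic, every run of (1) with $0<t_k\le\langle\nabla f(x_k),x_k-x_\star\rangle/\|\nabla f(x_k)\|'$ is bounded.*
3. *For some $\gamma\in(0,1]$ and some tie-breaking rule, $(\mathrm P_\gamma)$ converges from every starting point on every smooth and strongly convex function.*

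*Proof.* The first statement implies the other two by (2) and Proposition 1. Suppose the norm is not Euclidean. Theorem 3 refutes the third statement. Theorem 2 refutes the second, once $\gamma$ is so small that $\gamma\|\cdot\|'\le\|\cdot\|_\star$. ∎

So changing the norm in the denominator of (2) does not repair the guarantee. Nor can the distance be replaced by another Lyapunov function with bounded sublevel sets, even one that depends on $f$.

**Remark 6.** The assumption $\dim\mathcal S\ge3$ is needed. Write $v\perp y$ if $\|v+sy\|\ge\|v\|$ for all real $s$. This relation is symmetric in some non-Euclidean planes, called Radon planes. The plane whose unit ball is a regular hexagon is one (Martini and Swanepoel, 2006).

In such a plane, let $u=\nabla f(x)/\|\nabla f(x)\|_\star$ and $v\in J(u)$, and write $x-x_\star=y+sv$ with $\langle u,y\rangle=0$. Then $v\perp y$, and hence $y\perp v$. By convexity, $\|y+(s-t)v\|\le\|y+sv\|$ for $0\le t\le s$. Since $s$ is the upper bound in (2), the distance never increases.

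### 3.3 Why the Norm Matters: Negative Triples

A *dual pair* is a pair $(u,v)$ with $\|u\|_\star=1$ and $v\in J(u)$. We call three dual pairs $(u_i,v_i)$, $i=0,1,2$, a *negative triple* if
$$\det(c_{ij})<0,\qquad c_{ij}:=\langle u_i,v_j\rangle .$$
For a Euclidean norm, $(c_{ij})$ is a Gram matrix, so no negative triple exists. Lemma 1 shows that every other norm in dimension at least three has one.

Given a negative triple, we make the objective very steep across the hyperplane $u_0^\perp$. Whenever a step leaves this hyperplane, the method returns to it approximately along $v_0$. Inside the hyperplane, it then behaves like a relaxation method for a $2\times2$ system with negative determinant. Such a method has an expanding direction however small its steps are (Lemma 3). For Theorem 2, a fixed point argument makes the return exact, using a number of steps that does not depend on $\gamma$.

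## 4 Related Work

**Broximal methods.** The exact ball iteration appears in Carmon et al. (2020). It was developed by Gruntkowska et al. (2025), extended to general norms by Gruntkowska and Richtárik (2025), and analyzed more sharply in the Euclidean case by Richtárik and Li (2026).

The closest work to ours is Richtárik and Qian (2026). They prove convergence of (1) in general norms for prescribed radii and for a radius-halving rule. They also give two planar quadratics on which one step satisfying the hypothesis of (2) increases the distance. In both examples the objective decreases. Our results concern whole runs, along which the objective tends to infinity, and cover every non-Euclidean norm in dimension at least three.

**Counterexamples for sign descent and Muon.** Karimireddy et al. (2019), Parshakova et al. (2026) and Richtárik and Qian (2026, Proposition 2.9) give nonsmooth convex functions on which these methods fail to converge. Gonon et al. (2026) show that a constant radius can prevent convergence on a quadratic. Our objectives are smooth and strongly convex, and our radii use the exact optimal value. Our self-similar runs are related to the cycles that Goujaud et al. (2023) use to disprove convergence of first-order methods.

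**Polyak stepsizes.** Hazan and Kakade (2019) show that the Euclidean rule adapts to smoothness and strong convexity. Crawshaw et al. (2025) use Polyak-type steps in Muon variants, together with momentum and a cap on the step. Our theorems concern the rule without those additions.

**Characterizations of Euclidean space.** Our geometric input is the projection theorem of Kakutani (1939). Other properties of iterative methods and flows that depend on an inner product include von Neumann's alternating projection theorem (Stiles, 1965) and the contraction of convex gradient flows (Ohta, 2023).

## 5 Conclusion

In dimension at least three, the radius guarantee for linearized BPM extends to no norm beyond the Euclidean ones. In any other norm, a fixed fraction of Polyak's radius is safe only when it is of order $1/\kappa$, so the rule is no longer free of problem constants.

Two questions remain. We have not determined the best constant $C$ for a given norm, such as the spectral norm. We also do not know whether quadratics can exhibit divergence from a set of starting points of positive measure.

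# Appendix

## A Auxiliary Facts and Lemmas

Throughout, $\omega:=\gamma/2\in(0,\frac12]$. All objectives below satisfy $f(sx)=s^2f(x)$ for real $s$ and have $f_\star=0$. A step of $(\mathrm P_\gamma)$ is therefore
$$x^+=x-\omega\langle u,x\rangle v,\qquad u=\frac{\nabla f(x)}{\|\nabla f(x)\|_\star},\quad v\in J(u). \tag{3}$$
In particular, every nonzero multiple of a run is a run.

**Fact 1.** The map $J$ is the subdifferential of $\|\cdot\|_\star$. It has nonempty compact convex values and a closed graph, and $J(sg)=\operatorname{sign}(s)J(g)$ for $s\neq0$. Almost every vector is regular. If $u$ is regular and $g\to u$, then all points of $J(g)$ tend to $J(u)$.

**Fact 2** (Kakutani, 1939). A real normed space of dimension at least three is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.

**Fact 3** (Kakutani, 1941). A set-valued map from a nonempty compact convex subset of a finite-dimensional space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

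**Lemma 1.** *If $\dim\mathcal S\ge3$ and $\|\cdot\|$ is not Euclidean, then there exist*

*(i) a negative triple with $u_0,u_1,u_2$ regular and $c_{01}c_{02}\ne0$;*

*(ii) a negative triple with $u_0$ regular and $c_{01}=0$.*

*Proof.* Call a two-dimensional subspace $H$ *good* if regular vectors are dense in it. By Fubini's theorem, for almost every $(g,g')$ the vector $g+sg'$ is regular for almost every $s$. Good subspaces are therefore dense among two-dimensional subspaces. For good $H$, let $V_H$ be the span of the points $J(u)$ with $u\in H$ regular.

For regular $u\in H$ and $z\in V_H^\perp$,
$$\|u+z\|_\star\ge\langle u+z,J(u)\rangle=\|u\|_\star .$$
By density, $\|u+z\|_\star\ge\|u\|_\star$ for all $u\in H$. If $\dim V_H\le2$, it follows that $\mathcal S=H\oplus V_H^\perp$, and that the associated projection onto $H$ has norm one for $\|\cdot\|_\star$. If this held for every good $H$, taking limits would give a norm-one projection onto every two-dimensional subspace. By Fact 2, the dual norm, and hence $\|\cdot\|$, would be Euclidean. So we may fix a good $H$ with $\dim V_H\ge3$.

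We first choose dual pairs with $u_0,u_1,u_2\in H$ and $v_0,v_1,v_2$ linearly independent.

- For (i), choose all three $u_i$ regular.
- For (ii), choose $u_0$ regular and take $g\in H\setminus\mathbb Ru_0$. Let $u_1$ be the normalization of a point of least dual norm on $g+\mathbb Ru_0$. The optimality condition gives $v_1\in J(u_1)$ with $\langle u_0,v_1\rangle=0$. Then choose $u_2$ regular with $v_2\notin\operatorname{span}(v_0,v_1)$.

In both cases $J(u_0)=\{v_0\}$ and $v_1\ne\pm v_0$. Hence $|c_{01}|<1$ and $1-c_{01}c_{10}>0$. Consequently $u_0,u_1$ span $H$, and the projection $\pi$ onto $H^\perp$ along $\operatorname{span}(v_0,v_1)$ is well defined, with $\pi v_2\ne0$.

If $(u_2,v_2)$ is replaced by any pair $(g,v)$, column operations show that the determinant becomes
$$(1-c_{01}c_{10})\langle g,\pi v\rangle=(1-c_{01}c_{10})\langle g-u_2,\pi v\rangle .$$
Take regular vectors $g_j\in\mathcal S$ with $j(g_j-u_2)\to-\pi v_2$. Then $J(g_j)\to v_2$, so
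$$j\langle g_j-u_2,\pi J(g_j)\rangle\to-\|\pi v_2\|_2^2<0 .$$
For large $j$, the pair $(g_j/\|g_j\|_\star,J(g_j))$ completes a negative triple.

In case (i), finish by moving $u_0$ to a nearby regular unit vector outside $v_1^\perp\cup v_2^\perp$. By Fact 1, the determinant stays negative. ∎

Changing the sign of a dual pair preserves the determinant and the properties listed in Lemma 1.

**Lemma 2.** *Take a negative triple with $u_0$ regular. Put $\mathbf Px=x-\langle u_0,x\rangle v_0$ and $\bar v_i=\mathbf Pv_i$ for $i=1,2$. After possibly changing the sign of $(u_1,v_1)$,*
$$\big(\langle u_i,\bar v_j\rangle\big)_{i,j=1,2}=\begin{pmatrix}s_1&-b\\-a&s_2\end{pmatrix},\qquad 0<s_1,s_2<2,\quad a,b>0,\quad ab>s_1s_2. \tag{4}$$

*Proof.* This matrix is the Schur complement of $c_{00}=1$, so its determinant is negative. The $v_i$ are independent and $u_0$ is regular, so $|c_{0i}|<1$ for $i=1,2$. Thus $s_i=1-c_{i0}c_{0i}\in(0,2)$. It follows that $ab>s_1s_2>0$, and the sign change makes $a$ and $b$ positive. ∎

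In the next two lemmas, $\bar v_1,\bar v_2$ are any vectors satisfying (4). The functionals $p=\langle u_1,x\rangle$ and $q=\langle u_2,x\rangle$ are coordinates on the plane $\Pi=\operatorname{span}(\bar v_1,\bar v_2)$. The maps $\mathbf T_ix=x-\omega\langle u_i,x\rangle\bar v_i$ act on them by
$$\mathbf T_1(p,q)=\big((1-\omega s_1)p,\ q+\omega ap\big),\qquad
\mathbf T_2(p,q)=\big(p+\omega bq,\ (1-\omega s_2)q\big).$$
Note that $1-\omega s_i>0$.

**Lemma 3.** *For $\omega\in[0,\frac12]$ there are $\alpha>0$ and $\theta=\alpha+\omega a>s_1/b$, depending continuously on $(\omega,a,b,s_1,s_2)$, such that the points $y_1=(1,\alpha)$ and $y_2=(1-\omega s_1,\theta)$ of $\Pi$ satisfy*
$$\mathbf T_1y_1=y_2,\qquad\mathbf T_2y_2=ry_1,\qquad r:=1+\omega(b\theta-s_1).$$

*Proof.* The quadratic polynomial $(b\theta-s_1)(\theta-\omega a)-(a-s_2\theta)$ is negative at $\theta=s_1/b$ and positive at $\theta=a/s_2>s_1/b$. Let $\theta$ be its unique root between these points. The root is simple, so it depends continuously on the data. Set
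$$\alpha=\theta-\omega a=\frac{a-s_2\theta}{b\theta-s_1}>0 .$$
Then $\mathbf T_1y_1=y_2$. The first coordinate of $\mathbf T_2y_2$ is $r$, and the second is $\alpha+\omega(a-s_2\theta)=r\alpha$. ∎

**Lemma 4.** *Let $\omega\in(0,\frac12]$. Repeatedly apply $\mathbf T_1$ if $\theta|p|>|q|$ and $\mathbf T_2$ if $\theta|p|<|q|$. For almost every initial $(p,q)$, equality never occurs, and from some time on $pq>0$ and the two maps alternate.*

*Proof.* Put $I_1=ap+s_1q$ and $I_2=s_2p+bq$. The maps are invertible, so almost every orbit avoids the lines $\theta|p|=|q|$, $pq=0$ and $I_1I_2=0$. Consider such an orbit, and write $\sigma=q/p$.

Suppose that $pq<0$ forever. Each map preserves the sign of one coordinate, so the orbit stays in one quadrant, say $p>0>q$. There both $|p|$ and $|q|$ decrease, and the larger of $\theta|p|$ and $|q|$ shrinks by a fixed factor. Hence $(p,q)\to0$.

The map $\mathbf T_1$ preserves $I_1$ and adds $\omega(ab-s_1s_2)p>0$ to $I_2$. The map $\mathbf T_2$ preserves $I_2$ and adds $\omega(ab-s_1s_2)q<0$ to $I_1$. Since $I_1$ and $I_2$ tend to zero, we have $I_1>0>I_2$ throughout.

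Under $\mathbf T_1$, the increment of $\sigma$ has the sign of $I_1/p>0$, so $|\sigma|$ decreases. Under $\mathbf T_2$, the increment of $1/\sigma$ has the sign of $I_2/q>0$, so $|\sigma|$ increases. The map used first is therefore used forever. Then $I_1$ or $I_2$ is a nonzero constant, which contradicts $(p,q)\to0$.

So the orbit enters the invariant region $\sigma>0$. There the maps act on $\sigma$ by increasing functions $\phi_1,\phi_2$. The first increases $\sigma$ by at least $\omega a$, and the second increases $1/\sigma$ by at least $\omega b$. Both are therefore used infinitely often, and at some time $\sigma<\theta<\phi_1(\sigma)$.

Let $\alpha'=\phi_1(\alpha)$. By Lemma 3, $\alpha<\theta<\alpha'$ and $\phi_2(\alpha')=\alpha$. At the time just found, either $\sigma\in[\alpha,\theta)$ or $\phi_1(\sigma)\in(\theta,\alpha']$. The products $\mathbf T_2\mathbf T_1$ and $\mathbf T_1\mathbf T_2$ have positive entries. Hence the increasing maps $\phi_2\circ\phi_1$ and $\phi_1\circ\phi_2$ move every positive number toward their respective fixed points $\alpha$ and $\alpha'$. They preserve $[\alpha,\theta)$ and $(\theta,\alpha']$, respectively. Since $\phi_1$ maps the first interval above $\theta$ and $\phi_2$ maps the second below $\theta$, the maps alternate from then on. ∎

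## B Proofs of the Main Results

### B.1 Divergence on Quadratics: Proof of Theorem 2

Take a triple from Lemma 1(ii), with signs as in Lemma 2. We have $c_{02}\neq0$, since otherwise the determinant would be $1-c_{12}c_{21}\ge0$. Changing the sign of $(u_0,v_0)$ does not affect $\mathbf P$, so we may assume $c_{02}<0$.

**Step 1: two prescribed steps.** Let $\mathcal W$ be a compact convex neighborhood of $v_0$ in the hyperplane $\{w:\langle u_0,w\rangle=1\}$. Choose it so small that, for every $w\in\mathcal W$, we have $\|w\|\le2$ and the vectors
$$\bar v_1=v_1,\qquad\bar v_2=v_2-c_{02}w$$
satisfy (4). Here $s_1=1$ and $\Pi\subset u_0^\perp$.

Lemma 3 gives $\alpha,\theta,r,y_1,y_2$ as continuous functions of $(\omega,w)\in[0,\frac12]\times\mathcal W$. Set
$$h=-\frac{\theta c_{02}}r,\qquad\beta=\frac{1-\omega}{\alpha(a+\alpha)} .$$
By compactness, $\alpha$, $\beta$, $h$ and $b\theta-1$ lie between two positive constants. These constants, and those in the $O(\cdot)$ terms below, depend only on the norm, the triple and $\mathcal W$. In particular, $r\ge1+c\gamma$ for some $c>0$.

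For $\omega>0$ and a parameter $M>0$, define symmetric operators $\mathbf R$ and $\mathbf A$ by
$$\langle\mathbf Rx,x\rangle=\langle u_1,x\rangle^2+\frac\beta\omega\langle u_2-\alpha u_1,x\rangle^2+\min_{y\in\Pi}\|x-y\|_2^2,$$
$$\langle\mathbf Ax,x\rangle=\langle\mathbf Rx,x\rangle+\frac{M^2}\omega\langle u_0,x\rangle^2 .$$
Replacing $\beta/\omega$ by $\beta$ in the first line gives a smaller form, which is positive definite and continuous on $[0,\frac12]\times\mathcal W$. Hence, for a constant $C_1$,
$$\langle\mathbf Rx,x\rangle\ge\|x\|^2/C_1,\qquad\|\mathbf Rx\|_\star\le C_1\|x\|/\omega. \tag{5}$$

The functional $u_2-\alpha u_1$ vanishes at $y_1$ and equals $\omega(a+\alpha)$ at $y_2$. Therefore
$$\mathbf Ay_1=u_1,\qquad
\mathbf Ay_2=(1-\omega)u_1+\beta(a+\alpha)(u_2-\alpha u_1)=\frac{1-\omega}\alpha\,u_2 .$$
By (3) and Lemma 3, the following are valid steps for $f(x)=\frac12\langle\mathbf Ax,x\rangle$:
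$$y_1\ \longmapsto\ y_1-\omega v_1=y_2\ \longmapsto\ y_2-\omega\theta v_2=r(y_1+\omega hw). \tag{6}$$
It remains to choose $w$ and $M$ so that a run leads from $y_1+\omega hw$ exactly to $y_1$.

**Step 2: candidate return paths.** Let $\mathcal U$ be a closed ball around $v_0$ in $\mathcal S$, so small that every $\nu\in\mathcal U$ satisfies $\langle u_0,\nu\rangle\in[\frac12,\frac32]$ and $\nu/\langle u_0,\nu\rangle\in\mathcal W$. Let $n$ be an integer, to be fixed in Step 3.

Given $\boldsymbol\nu=(\nu_1,\dots,\nu_n)\in\mathcal U^n$, put $\lambda_j=\langle u_0,\nu_j\rangle$. Set $\zeta_0=0$, and define $\zeta_j>0$ recursively by
$$\zeta_j-\zeta_{j-1}=\lambda_j\tau_j,\qquad\tau_j:=\omega\zeta_j+1/\zeta_j .$$
The solution is unique and continuous in the data. Indeed, $\omega\lambda_j\le\frac34$, so $\zeta\mapsto(1-\omega\lambda_j)\zeta-\lambda_j/\zeta$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. The sequence increases, and
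$$\zeta_j^2\ge\zeta_j\zeta_{j-1}+\lambda_j\ge\zeta_{j-1}^2+\tfrac12,\qquad\text{so}\qquad\zeta_j^2\ge j/2. \tag{7}$$

The vector $w_j=\zeta_j^{-1}\sum_{i\le j}\tau_i\nu_i$ is a convex combination of the points $\nu_i/\lambda_i$, so it lies in $\mathcal W$. Apply Step 1 with $w=w_n$, and then take $M=\zeta_n/h$. Define
$$z_0=y_1,\qquad z_j=y_1+\omega\frac{\zeta_j}Mw_j\quad(1\le j\le n).$$
By construction,
$$z_n=y_1+\omega hw,\qquad z_{j-1}=z_j-\frac{\omega\tau_j}M\nu_j. \tag{8}$$

**Step 3: making the path a run.** We use (5), $\|w_j\|\le2$ and $\zeta_j/M\le h=O(1)$ to obtain
$$\mathbf Az_j=M\zeta_ju_0+u_1+\omega\frac{\zeta_j}M\mathbf Rw_j=M\zeta_ju_0+O(1),$$
$$\langle\mathbf Az_j,z_j\rangle=1+\omega\zeta_j^2+2\omega\frac{\zeta_j}M\langle u_1,w_j\rangle+\omega^2\frac{\zeta_j^2}{M^2}\langle\mathbf Rw_j,w_j\rangle=\zeta_j\tau_j+O\Big(\frac{\omega\zeta_j}M\Big).$$
Since $\zeta_j\tau_j\ge\omega\zeta_j^2$, both relative errors are $O(1/(M\zeta_j))$. By (7), $M\zeta_j=\zeta_n\zeta_j/h\ge\sqrt n/(2h)$. Thus, uniformly in $\omega$, $\boldsymbol\nu$ and $j$,
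$$\frac{\mathbf Az_j}{M\zeta_j}=u_0+O(n^{-1/2}),\qquad
\rho_j:=\frac{M\langle\mathbf Az_j,z_j\rangle}{\tau_j\|\mathbf Az_j\|_\star}=1+O(n^{-1/2}). \tag{9}$$

Because $u_0$ is regular, Fact 1 lets us fix $n$, independently of $\omega$, such that $\rho_jJ(\mathbf Az_j)\subset\mathcal U$ for all $\boldsymbol\nu$ and $j$. The set-valued map
$$\boldsymbol\nu\longmapsto\prod_{j=1}^n\rho_jJ(\mathbf Az_j)$$
then sends $\mathcal U^n$ to itself. Its values are nonempty and convex. Its graph is closed, because $\mathbf A$, $z_j$ and $\rho_j$ depend continuously on $\boldsymbol\nu$. By Fact 3 it has a fixed point, and there (8) reads
$$z_{j-1}\in z_j-\omega\frac{\langle\mathbf Az_j,z_j\rangle}{\|\mathbf Az_j\|_\star}J(\mathbf Az_j).$$
This is the step (3). Together with (6), it shows that
$$y_1,\ y_2,\ rz_n,\ rz_{n-1},\ \dots,\ rz_0=ry_1$$
consists of $N=n+2$ valid steps. Extending it by scaling gives a run with $x_{k+N}=rx_k$.

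**Step 4: the condition number.** For our fixed $n$, the number $\zeta_n$ is a continuous function of $(\omega,\lambda_1,\dots,\lambda_n)$ on $[0,\frac12]\times[\frac12,\frac32]^n$. Hence $M$ is bounded independently of $\omega$. By (5),
$$\kappa(f)\le C_1(C_1+M^2)/\omega\le C/\gamma .$$
The claim about ties is verified in Appendix C. ∎

### B.2 Random Starting Points: Proof of Theorem 3

Take a triple from Lemma 1(i). Let $\mathbf P,\bar v_1,\bar v_2$ be as in Lemma 2, and let $\theta,y_1,y_2$ and $r>1$ be as in Lemma 3. For $K>0$ and $i=0,1,2$, put
$$\mathbf B_Kx=\big(K\langle u_0,x\rangle,\ \theta\langle u_1,x\rangle,\ \langle u_2,x\rangle\big),\qquad
\mathbf S_ix=x-\omega\langle u_i,x\rangle v_i .$$
Write $\psi(x)=\max\{\theta|\langle u_1,x\rangle|,|\langle u_2,x\rangle|\}$.

Call $x$ *$K$-strict* if $\mathbf B_Kx$ has a unique entry of largest modulus. If that entry has index $i\in\{0,1,2\}$, then the step (3) for $\frac12\|\mathbf B_Kx\|_\infty^2$ is $x\mapsto\mathbf S_ix$. We call this the *$K$-iteration*. The $u_i$ are independent and the $\mathbf S_i$ are invertible. So, for each $K$, almost every orbit consists of $K$-strict points.

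**Step 1: the limit $K\to\infty$.** We have
$$\mathbf S_0^jx=\mathbf Px+(1-\omega)^j\langle u_0,x\rangle v_0. \tag{10}$$
If $\psi(\mathbf Px)>0$, the $K$-iteration therefore applies $\mathbf S_0$ finitely many times and arrives at $\mathbf Px+O(1/K)$, locally uniformly in $x$. It then applies $\mathbf S_1$ or $\mathbf S_2$.

Define the *limit iteration* by $x\mapsto\mathbf S_i\mathbf Px$, where $i\in\{1,2\}$ is selected at $\mathbf Px$ by the rule of Lemma 4. Since $\mathbf P\mathbf S_i\mathbf P=\mathbf T_i\mathbf P$, the values of $(p,q)$ at $\mathbf Px$ evolve as in that lemma. These values depend linearly and surjectively on $x$, so the lemma applies to almost every $x$.

Fix any sequence $K\to\infty$. By induction, for almost every starting point, each point of the limit iteration is a limit of points visited by the $K$-iterations.

**Step 2: an expanding cone.** Put
$$z_1=\mathbf S_1y_1,\qquad z_2=\mathbf S_2y_2,\qquad\mathbf W=\mathbf S_1\mathbf P\mathbf S_2\mathbf P .$$
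Then $\mathbf Pz_1=y_2$, $\mathbf Pz_2=ry_1$ and $\mathbf Wz_1=rz_1$.

The operator $\mathbf W$ has the same characteristic polynomial as $\mathbf P\mathbf S_2\mathbf P\mathbf S_1$. The latter maps $\mathcal S$ into $u_0^\perp=\Pi\oplus\{u_0,u_1,u_2\}^\perp$. It acts as $\mathbf T_2\mathbf T_1$ on $\Pi$ and as the identity on the second summand. So $r$ is a simple eigenvalue of $\mathbf W$, and the others belong to
$$\{0,\ 1,\ (1-\omega s_1)(1-\omega s_2)/r\}.$$

Let $E$ be the $\mathbf W$-invariant complement of $\mathbb Rz_1$. Give it a norm $|\cdot|_E$ in which $\mathbf W|_E$ has norm less than $r$. For $\delta>0$, set
$$\mathcal D=\{z_1+e:e\in E,\ |e|_E\le\delta\},\qquad\mathcal C=\{sz:s\ne0,\ z\in\mathcal D\}.$$
The compact set $\mathbf W\mathcal D$ has an open neighborhood $\mathcal N$ in which every point has the form $sz$ with $z\in\mathcal D$ and $s\ge(1+r)/2$.

By Lemma 4, almost every limit orbit reaches a point $z$ after which it visits all the points $\mathbf W^kz$, and $pq>0$ at $\mathbf Pz$. By the Perron–Frobenius theorem, the values of $(p,q)$ at $\mathbf P\mathbf W^kz$ grow like $r^k$. Hence $z\notin E$, and $\mathbf W^kz$ lies in the interior of $\mathcal C$ for large $k$.

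**Step 3: choosing $K$.** Since $c_{01}c_{02}\ne0$, both numbers $\langle u_0,z_i\rangle$ are nonzero. We can therefore choose $K_0>0$ and integers $n_1,n_2$ such that
$$K_0(1-\omega)^{n_i}|\langle u_0,z_i\rangle|<\psi(\mathbf Pz_i)<K_0(1-\omega)^{n_i-1}|\langle u_0,z_i\rangle|,\qquad i=1,2 .$$
Set $K_n=K_0(1-\omega)^{-n}$. By (10),
$$|\psi(\mathbf S_0^jx)-\psi(\mathbf Px)|\le\psi(v_0)\,|\langle u_0,\mathbf S_0^jx\rangle| .$$
This error is a fraction $\psi(v_0)/K_n\to0$ of the competing entry $K_n|\langle u_0,\mathbf S_0^jx\rangle|$. So, for all $x$ in a fixed neighborhood of $z_i$ and all large $n$, the $K_n$-iteration applies $\mathbf S_0$ exactly $n+n_i$ times, each time at a strict point. It arrives at a strict point near $\mathbf Pz_i$, where it selects $\mathbf S_2$ if $i=1$ and $\mathbf S_1$ if $i=2$.

Fix a sufficiently small $\delta$. For large $n$, the iteration started anywhere in $\mathcal D$ passes through strict points and applies the product
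$$\mathbf W_n=\mathbf S_1\mathbf S_0^{\,n+n_2}\mathbf S_2\mathbf S_0^{\,n+n_1}.$$
Since $\mathbf W_n\to\mathbf W$, we have $\mathbf W_n\mathcal D\subset\mathcal N$ for large $n$.

Let $\mathcal G_n$ be the open set of points from which the $K_n$-iteration reaches the interior of $\mathcal C$ through strict points. By Steps 1 and 2, almost every point belongs to $\mathcal G_n$ for all large $n$. So the probability of $\mathcal G_n$ tends to one. Fix a large $n$ and a compact set $\mathcal G\subset\mathcal G_n$ of probability at least $1-\varepsilon$, and put $\mathbf B=\mathbf B_{K_n}$.

**Step 4: smoothing.** Let $f_m(x)=\frac12\|\mathbf Bx\|_m^2+\frac1{2m}\|x\|_2^2$. For $m\ge2$, the squared $\ell_m$ norm has a Lipschitz gradient, so $f_m$ is smooth and strongly convex.

As $m\to\infty$, the function $f_m$ and its gradient converge to $\frac12\|\mathbf Bx\|_\infty^2$ and its gradient, uniformly on compact sets of strict points. All the $u_i$ are regular. By Fact 1, the step (3) for $f_m$ therefore converges on these sets to the step of the $K_n$-iteration, uniformly over all choices of the oracle.

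By compactness of $\mathcal G$ and $\mathcal D$, two statements hold for all large $m$:

- Every run starting in $\mathcal G$ enters $\mathcal C$.
- Every run starting in $\mathcal D$ lies in $\mathcal N$ after $2n+n_1+n_2+2$ steps, and stays a fixed distance from the origin during these steps.

By scaling, a run that has entered $\mathcal C$ returns to $\mathcal C$ after each such block of steps, with its $z_1$-component multiplied by at least $(1+r)/2>1$. Hence $\|x_k\|\to\infty$ geometrically. ∎

### B.3 The Exact Threshold: Proof of Theorem 4

The first part follows from Proposition 1 and strong convexity. For the second, we take $f(x)=\frac12\|x\|_2^2$ on $\mathbb R^3$, construct the run, and then construct the norm.

Let $\epsilon>0$ be small, and let $(\sigma_k)$ be the $3$-periodic sequence with $(\sigma_1,\sigma_2,\sigma_3)=(1+\epsilon,1-\epsilon,1)$. Define
$$F_0=1,\qquad F_k=\frac{1-\omega}{1-\omega\sigma_k}F_{k-1},\qquad
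r=\sqrt{F_3}=\Big(1-\frac{\omega^2\epsilon^2}{(1-\omega)^2}\Big)^{-1/2}.$$
Since $\omega\le\frac12$, we have $1<r\le(1-\epsilon^2)^{-1/2}$. Hence $\eta:=\big(r(1-\epsilon^2)\big)^{1/3}<1$.

Choose vectors $x_k$ with
$$x_{k+3}=rx_k,\qquad\|x_k\|_2^2=F_k,\qquad\langle x_k,x_{k+1}\rangle=(1-\omega)F_k .$$
These conditions prescribe the Gram matrix of $x_0,x_1,x_2$. As $\epsilon\to0$, it tends to the positive definite matrix $\omega\mathbf I+(1-\omega)\mathbf 1\mathbf 1^\top$. So the vectors exist for small $\epsilon$.

Set $t_0=\omega$ and $t_k=\eta t_{k-1}/\sigma_k$. Then $t_{k+3}=rt_k$, so the vectors $v_k=(x_k-x_{k+1})/t_k$ are $3$-periodic. With $h_k=\omega F_k/t_k$, we obtain
$$\langle x_k,v_k\rangle=h_k,\qquad
\langle x_k,v_{k-1}\rangle=\frac{(1-\omega)F_{k-1}-F_k}{t_{k-1}}=-\frac{\omega\sigma_kF_k}{t_{k-1}}=-\eta h_k .$$
As $\epsilon\to0$, for $k=1,2,3$,
$$h_k\to1,\qquad\|x_k\|_2\to1,\qquad\langle x_k,v_{k+1}\rangle\to0,\qquad\|v_k\|_2^2\to\frac2\omega=\frac4\gamma .$$

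Fix $\varrho\in(0,1)$ with $4/(\gamma\varrho^2)<\kappa$. Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $\pm v_1,\pm v_2,\pm v_3$ and $\{x:\|x\|_2\le\varrho\}$.

For small $\epsilon$, the relations above show that $v_k$ is the unique maximizer of $\langle x_k,\cdot\rangle$ on this ball for $k=1,2,3$. By scaling, the same holds for all $k\ge0$. Thus $J(x_k)=\{v_k\}$ and $\|x_k\|_\star=h_k$. It follows that $t_k=\gamma f(x_k)/\|\nabla f(x_k)\|_\star$, so $(x_k)$ is a tie-free run of $(\mathrm P_\gamma)$.

Finally, $\varrho\|x\|\le\|x\|_2\le(\max_k\|v_k\|_2)\|x\|$ for all $x$. Hence $\kappa(f)\le\max_k\|v_k\|_2^2/\varrho^2<\kappa$ for small $\epsilon$. ∎

## C Tie-Free Runs: Special Cases

Along the run in Appendix B.1, every gradient is a positive multiple of $u_1$, of $u_2$, or of a vector within $O(n^{-1/2})$ of $u_0$, by (9). We are free to increase $n$. The run is therefore tie-free whenever $u_1$, $u_2$ and all vectors near $u_0$ are regular. We check that this can be arranged for each norm listed in Theorem 2.

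1. **Strictly convex norms.** Every nonzero vector is regular. This covers the $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$.

2. **$\ell_\infty$ norm.** A vector is regular exactly when it has no zero entry. On $\mathbb R^3$, take
$$u_0=\tfrac16(-2,1,3),\qquad u_1=\tfrac16(1,-4,1),\qquad u_2=\tfrac16(1,1,-4),$$
and $v_i=\operatorname{sign}(u_i)$. Then
$$(c_{ij})=\begin{pmatrix}1&0&-\frac23\\-\frac23&1&-\frac23\\-\frac23&-\frac23&1\end{pmatrix},\qquad\det(c_{ij})=-\frac5{27}. \tag{11}$$
On $\mathbb R^d$, split the last entry of each $u_i$ into $d-2$ equal parts. This leaves (11) unchanged.

3. **$\ell_1$ norm.** A vector is regular exactly when it has a unique entry of largest modulus. Let $u_0,u_1,u_2$ be the rows of (11), padded with zeros, and let $v_0,v_1,v_2$ be the first three coordinate vectors.

4. **Spectral norm.** Matrices of full rank are regular, and they form an open set. Take the $\ell_\infty$ triple in dimension $\min\{m,n\}$ and place each vector on the diagonal of an $m\times n$ matrix. This preserves the primal norms, the dual norms and (11), and each $u_i$ has full rank.
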